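\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathscr H}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm I}
\newcommand{\ff}{\mathsf f}
\newcommand{\ft}{\mathsf t}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\Psi^{\mathrm{loc}}}
\newcommand{\cov}{\Psi^{\mathrm{cov}}}
\newcommand{\bae}{\Psi^{\mathbf O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

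\title{Multi-type Sensor Placement with an Approximation Guarantee\\ for a Nonlinear Porous Medium Flow Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sensor placement for the inference of a Gaussian log-permeability field from interior measurements of the hydraulic head. The sensors may have arbitrary types, costs and noise levels, and the prior variance need not be small. We prove that the expected information gain (EIG) of the locally linearized problem, averaged over the prior, equals the exact EIG up to a factor $1\pm\eps$ and an additive constant that is independent of the design. The same accuracy is attained by a new derivative-free lower bound, which integrates Bayesian approximation error (BAE) models over a range of scales. In contrast, the design selected by a single global BAE model can be arbitrarily poor. As a consequence, we obtain a randomized algorithm that attains a fraction $1-1/e-\eps$ of the optimal exact EIG under a knapsack constraint. It needs no posterior sampling. Its number of PDE solves is polynomial in the number of candidate sensors and independent of the noise levels.
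\end{abstract}

\section{Introduction}

A sensor network for a Bayesian inverse problem is commonly designed by maximizing the expected information gain (EIG) within a budget. For linear Gaussian problems with independent errors, the EIG is a submodular log-determinant, and greedy methods come with approximation guarantees. For nonlinear problems governed by PDEs, the EIG is expensive to evaluate, and one usually optimizes the EIG of a linear surrogate. The question is then how much true information the resulting design collects.

Maio, Alexanderian, Koval and Nicholson~\cite{MAKN} study this question for sensors of several types. They use a global linear model, corrected by the Bayesian approximation error (BAE) approach, and prove that its EIG, the \emph{pure-BAE EIG}, is a lower bound for the exact one. They test the resulting designs on a porous medium flow problem. Their approximation guarantees, however, hold only for linear problems.

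Here we prove a guarantee for the exact EIG in their flow problem, with their class of priors, for all sensor types that measure the head in an interior region. The main task is to compare the exact and linearized criteria \emph{uniformly over all designs}. A design may contain a few very accurate sensors, many poor ones, tight clusters, or all of these together.

\paragraph{Related work}
Global BAE models were introduced in~\cite{NPVK} and used for design in~\cite{KN,MAKN}. The prior average of the locally linearized EIG is the Bayesian $D$-criterion~\cite{CV}. A variant of it is used for large-scale PDE problems in~\cite{WCG}. Its classical justification~\cite{CB,LSTW} concerns a fixed finite-dimensional parameter and a fixed experiment that is repeated many times.

Non-asymptotic bounds on the EIG in terms of covariance and Fisher information matrices are given in~\cite{CKHS,LBM,DVZ}. The closest guarantee for designs is that of Doumbouya, Vidard and Zahm~\cite{DVZ}. It applies to general models and has an additive error that measures their nonlinearity, so it does not give a fixed approximation ratio.

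With independent errors, the exact EIG is submodular for every forward map~\cite{KG}, but the greedy algorithm of~\cite{KG} requires posterior inference. Contrastive lower bounds based on $N$ prior samples avoid inference, but never exceed $\log N$~\cite{Poole}. To our knowledge, no approximation ratio at polynomial cost, uniform in the noise levels, was known for a PDE coefficient problem of the present kind.

Our lower bound rests on the I-MMSE identity~\cite{GSV} along a stochastic localization~\cite{Eldan} of the prior. That identity also underlies diffusion-based estimators of information~\cite{KBV}.

\paragraph{Contributions}
Let $\Psi$ be the exact EIG and $\loc$ the prior average of the locally linearized EIG.
\begin{itemize}
\item For the flow problem, we prove that $|\Psi-\loc|\le\eps\Psi+C_\eps$ for every design (Theorem~\ref{thm:darcy}). Hence $\loc/\Psi\to1$ along any sequence of designs with $\Psi\to\infty$. This follows from a comparison theorem for general models (Theorem~\ref{thm:compare}), whose hypotheses we verify in Section~\ref{sec:pde}.
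\item We introduce a multiscale BAE criterion. It is a lower bound on $\Psi$ for every square-integrable forward map (Proposition~\ref{prop:lower}), and in the flow problem it is at least $(1-\eps)\Psi-C_\eps$. For the same problem, maximizing the pure-BAE EIG has no positive approximation ratio (Proposition~\ref{prop:fail}).
\item We give a $(1-1/e-\eps)$-approximation algorithm for maximizing $\Psi$ under a knapsack constraint, with no additive loss (Theorem~\ref{thm:alg}). One may also require that each location carries at most one sensor.
\end{itemize}

\section{Background}

This section fixes the notation, the design criteria and the model problem.

\subsection{Notation}
Let $H$ be a Hilbert space with orthonormal basis $(e_j)$. Let $\xi$ be white noise on $H$, so that the coordinates $\xi_j=\ip{\xi}{e_j}$ are independent standard Gaussians. We write $\Pi_K$ for the projection onto the first $K$ basis vectors and $\Pi_K^\perp=\Id-\Pi_K$. The symbol $\|\cdot\|$ denotes a Hilbert or Hilbert--Schmidt norm, and $\|\cdot\|_r$ its $L^r$ norm over the probability space.

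Let $D$ be the Malliavin derivative, that is, the gradient in $\xi$, and let $D^*$ be its adjoint. We use the Poincar\'e inequality $\|g-\E g\|_2\le\|Dg\|_2$ and Stein's identity $\E[g\xi_j]=\E\ip{Dg}{e_j}$. We also use the commutation rule and Meyer's inequality~\cite[Chapter 1]{Nualart},
\begin{equation}\label{eq:meyer}
DD^*u=u+D^*(Du),\qquad \|D^*u\|_r\le C_r(\|u\|_r+\|Du\|_r),\quad 1<r<\infty .
\end{equation}
These hold for Hilbert-valued functionals as well.

For a linear map $A:H\to\R^k$, set
\[
\ff(A)=\tfrac12\log\det(\Id+AA^*),\qquad \ft(A)=\tr\big[AA^*(\Id+AA^*)^{-1}\big].
\]
Both are increasing in the singular values of $A$, and $\ft(A)\le2\ff(A)\le\|A\|^2$. Differentiating $\ff$ gives
\begin{equation}\label{eq:f}
\ff(A)=\int_0^1\ft(sA)\frac{ds}s,\qquad |\ff(A)-\ff(A')|\le\tfrac12(\|A\|+\|A'\|)\|A-A'\|.
\end{equation}
Let $\nu(\delta;A)=\nu(\delta;A^*)$ count how many of the $k$ singular values of $A$ are at most $\delta$. The vector of singular values is $1$-Lipschitz in the Hilbert--Schmidt norm, so
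\begin{equation}\label{eq:count}
\nu(\delta;A)\le\nu(2\delta;A')+\delta^{-2}\|A-A'\|^2 .
\end{equation}

\subsection{Design criteria}
After whitening the prior and the noise, the data are $Y=F(\xi)+Z\in\R^k$, where $Z$ is standard Gaussian and independent of $\xi$. With $J=DF$, define
\[
\Psi=\MI(\xi;Y),\qquad \loc=\E\,\ff(J),\qquad \cov=\tfrac12\log\det(\Id+\Cov F).
\]
Here $\MI$ denotes mutual information. The pure-BAE EIG of~\cite{MAKN} is
\[
\bae=\cov-\tfrac12\log\det\big(\Id+\Cov F-(\E J)(\E J)^*\big),
\]
and $\bae\le\Psi\le\cov$. For independent errors, $\Psi$ and $\loc$ are monotone submodular functions of the set of sensors~\cite{KG}. In particular, they are subadditive.

\subsection{The flow problem}\label{sec:model}
Let $\Omega=(0,1)^q$ with $q\in\{2,3\}$. The head $p=p(m)$ solves
\begin{equation}\label{eq:pde}
-\nabla\cdot(e^m\nabla p)=0\ \text{ in }\Omega,\qquad p=1\ \text{ on }\{x_1=0\},\qquad p=0\ \text{ on }\{x_1=1\},
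\end{equation}
with zero flux through the other faces. Let $H=L^2(\Omega)$ and $\A=-\gamma\Delta+\beta$, where $\gamma,\beta>0$ are arbitrary. We equip $\A$ with Neumann conditions, or with Robin conditions with a positive constant coefficient. The prior is the law of $m=\A^{-1}\xi$. We put $\Lambda=\A^{1/2}$ and take $(e_j)$ to be its eigenbasis, with increasing eigenvalues $\mu_j\asymp j^{1/q}$. For $q=2$, this is the pressure model of~\cite[Section 5.2]{MAKN}.

Fix an open sensing region $\Omega_0$ with $\overline{\Omega}_0\subset\Omega$. Regard $\Omega$ as a subset of the torus $\mathbb T=(\R/2\mathbb Z)^q$. Let $\HH$ be the closure of $C_c^\infty(\Omega_0)$ in $H^{-3}(\mathbb T)$, with norm $|\varphi|=\|(1-\Delta)^{-3/2}\varphi\|_{L^2}$.

A \emph{sensor} is an element $\varphi\in\HH$, and it reads $\ip\varphi p$ plus Gaussian noise. Point values, local averages and pointwise hydraulic gradients in $\Omega_0$ are all sensors. For general $\varphi\in\HH$, the reading is defined by mean-square continuity, which is proved in Lemma~\ref{lem:gain}. Mollification shows that this agrees with the pathwise definition in the three examples. We write $X_\varphi=\ip\varphi p-\E\ip\varphi p$. A \emph{design} is a finite list of sensors together with a positive definite noise covariance.

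\section{Linearization Across Scales}

We first construct the multiscale lower bound. We then compare the design criteria under three hypotheses on the model. Nothing in this section is specific to~\eqref{eq:pde}.

\subsection{A multiscale BAE lower bound}
Fix $K\ge0$ and a scale $s\in(0,1)$. Write
\[
\Pi_K^\perp\xi=\sqrt{1-s^2}\,\xi'+s\zeta,
\]
where $\xi'$ and $\zeta$ are independent white noises on $\Pi_K^\perp H$. Let $\G$ be the $\sigma$-algebra generated by $\Pi_K\xi$ and $\xi'$, and write $g^\circ=g-\E[g\mid\G]$. Given $\G$, we have an inverse problem for $\zeta$ with a Gaussian prior. Its pure-BAE posterior reduces the total variance of $\zeta$ by an amount whose mean is
\[
r_K(s)=\E\tr\big[\Cov(\zeta,Y\mid\G)\Cov(Y\mid\G)^{-1}\Cov(Y,\zeta\mid\G)\big].
\]
Completing the square gives
\begin{equation}\label{eq:var}
r_K(s)=\max_T\ \E\big[2\ip{\zeta}{TY^\circ}-\|TY^\circ\|^2\big],
\end{equation}
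where $T:\R^k\to\Pi_K^\perp H$ ranges over $\G$-measurable linear maps. We define the \emph{multiscale BAE criterion} by
\[
\Psi^{(K)}=\int_0^1r_K(s)\frac{ds}s .
\]
It involves only conditional second moments of inputs and outputs. By~\eqref{eq:f}, $\Psi^{(0)}=\Psi$ when $F$ is linear.

\begin{proposition}\label{prop:lower}
For every square-integrable $F$ and every $K$, we have $\Psi^{(K)}\le\Psi$.
\end{proposition}
\begin{proof}
Let $x=(\xi_{K+1},\dots,\xi_n)$, and let $w_u$ be $\sqrt u\,x$ plus independent standard Gaussian noise. Then
\[
\Psi\ge\MI(w_u;Y\mid\Pi_K\xi)=\MI(x;w_u\mid\Pi_K\xi)-\MI(x;w_u\mid\Pi_K\xi,Y).
\]
By the I-MMSE identity~\cite{GSV}, the $u$-derivative of each term on the right is half the corresponding minimum mean-square error for $x$. With $s^2=1/(1+u)$, conditioning on $(\Pi_K\xi,w_u)$ amounts to conditioning on $\G_n=\sigma(\Pi_K\xi,\Pi_n\xi')$. The two errors therefore differ by $s^2\,\E\|\E[\Pi_n\zeta\mid\G_n,Y]\|^2$. Integration in $u$ gives
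\[
\Psi\ge\int_0^1\E\big\|\E[\Pi_n\zeta\mid\G_n,Y]\big\|^2\frac{ds}s .
\]
Replacing the conditional mean by the best estimator that is affine in $Y$, given $\G_n$, decreases the integrand. As $n\to\infty$, the conditional covariances converge almost surely by martingale convergence. Fatou's lemma completes the proof.
\end{proof}

\subsection{Hypotheses and a normal form}
Let $\varphi\mapsto X_\varphi$ be a linear map from a Hilbert space $(\HH,|\cdot|)$ to centered functionals of $\xi$. For the rest of this section we assume the following.
\begin{itemize}
\item[(H1)] The norms $\|X_\varphi\|_4$, $\|DX_\varphi\|_4$ and $\|D^2X_\varphi\|_2$ are at most $|\varphi|$.
\item[(H2)] As $K\to\infty$,
\[
\eta_K:=\sup_{|\varphi|=1}\E\big\|\Pi_K^\perp DX_\varphi-\E[\Pi_K^\perp DX_\varphi\mid\Pi_K\xi]\big\|^2\to0 .
\]
\item[(H3)] For every $K\ge0$ and $\eps>0$ there is $\delta\in(0,1]$ such that every finite-dimensional subspace $E\subset\HH$ satisfies $\E\,\nu(\delta;\Pi_K^\perp DX|_E)\le\eps\dim E$.
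\end{itemize}
Hypothesis (H2) says that the model is nearly linear once finitely many modes are known. Hypothesis (H3) says that the Jacobian has few small singular values on any subspace of sensors.

Given a design, whiten the noise and take a singular value decomposition of the sensors in $\HH$. This leaves all criteria unchanged and puts the data in the form
\begin{equation}\label{eq:normal}
Y_i=\lambda_iX_i+Z_i,\qquad X_i=X_{\varphi_i},
\end{equation}
with orthonormal $\varphi_i$ and gains $\lambda_i>0$. Channels with zero gain are dropped. Our reference quantity is
\[
G=\tfrac12\sum_i\log(1+\lambda_i^2).
\]
At scale $s$, let $A_i=\E[\Pi_K^\perp DX_i\mid\G]$. Two applications of the Poincar\'e inequality in $\zeta$, together with (H1), give
\begin{equation}\label{eq:lin}
\|\Pi_K^\perp DX_i-A_i\|_2\le s,\qquad X_i^\circ/s=\ip{A_i}\zeta+\rho_i,\qquad\|\rho_i\|_2\le s .
\end{equation}

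\subsection{Estimates at a single scale}

\begin{lemma}\label{lem:pert}
Suppose that a linear image of $Y^\circ$ has the form $A\zeta+z+\rho$. Assume that $A=A\Pi_K^\perp$ is $\G$-measurable, and that $z$ is centered, independent of $(\G,\zeta)$, and has covariance at most $\Id$. With $t=\E\,\ft(A)$,
\[
r_K(s)\ge t-4\sqrt t\,\|\rho\|_2-\|\rho\|_2^2 .
\]
\end{lemma}
\begin{proof}
Apply $T=A^*(\Id+AA^*)^{-1}$ to this image in~\eqref{eq:var}. We have $\E\ip\zeta{T(A\zeta+z)}=t$, $\E\|T(A\zeta+z)\|^2\le t$, $\E\|T^*\zeta\|^2\le t$ and $\|T\|_{\rm op}\le1$. The terms containing $\rho$ are bounded by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Comparison up to a constant]\label{lem:coarse}
There is $c>0$ such that every design satisfies
\[
cG\le\Psi^{(0)}\le\Psi\le\cov\le G\qquad\text{and}\qquad cG\le\loc\le G .
\]
\end{lemma}
\begin{proof}
The upper bounds follow from (H1) and the inequalities of Hadamard and Jensen.

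For the lower bounds, take $\delta$ from (H3) with $K=0$ and $\eps=1/4$, and let $s\le\tau=\delta/40$. Put $w_i=\min(1,s\lambda_i)$, and let $M$ have rows $w_iA_i$. By~\eqref{eq:count} and~\eqref{eq:lin}, a matrix formed from any $k$ of the rows $A_i$ has, on average, at least $k/2$ singular values above $\delta/2$. So for $0<u\le1$, the matrix $M$ has on average at least $\frac12\#\{i:w_i\ge u\}$ singular values $\sigma_j$ above $u\delta/2$. Therefore
\[
t:=\E\,\ft(M)\ge\frac12\,\E\sum_j\min\Big(\sigma_j^2,\frac{\delta^2}4\Big)
=\frac{\delta^2}8\int_0^1 2u\,\E\#\Big\{j:\sigma_j>\frac{u\delta}2\Big\}du
\ge\frac{\delta^2}{16}\sum_iw_i^2 .
\]
Apply Lemma~\ref{lem:pert} to the vector with entries $w_iY_i^\circ/(s\lambda_i)$. Its remainder satisfies $\|\rho\|_2^2\le s^2\sum_iw_i^2\le t/100$, so $r_0(s)\ge t/2$. Finally,
\[
\int_0^\tau w_i^2\frac{ds}s\ge\tfrac12\log(1+\tau^2\lambda_i^2)\ge\tfrac{\tau^2}2\log(1+\lambda_i^2).
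\]
The same count, with $DX_i$ in place of $A_i$, bounds $\E\,\ft(sJ)$ from below. By~\eqref{eq:f}, this gives the bound on $\loc$.
\end{proof}

For channels with large gain, the constant can be taken close to one.

\begin{lemma}[Strong channels]\label{lem:strong}
Let $0<\eps<1/4$. There is $\tau_0\in(0,1/e)$ such that, for all $\tau\le\tau_0$, all $K$ and all designs,
\[
\int_0^\tau\E\,\ft(sJ)\frac{ds}s\ge(1-2\eps)L_\tau,\qquad
\int_0^\tau r_K(s)\frac{ds}s\ge(1-3\eps)L_\tau-C(\eps,K,\tau),
\]
where $L_\tau=\sum_i\log_+(\tau^2\lambda_i)$.
\end{lemma}
\begin{proof}
Let $\delta_K$ be given by (H3), and put $\tau_K=\delta_K\sqrt{\eps/12}$. For $s\le\tau$, consider the $k=k_\tau(s)$ channels with $s\tau\lambda_i\ge1$, and let $E$ be the span of their sensors. Note that $\int_0^\tau k_\tau(s)\,ds/s=L_\tau$. On average, $sJ$ has at least $(1-\eps)k$ singular values above $\delta_0/\tau$. This proves the first bound.

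On these channels, $Y_i^\circ/(s\lambda_i)=\ip{A_i}\zeta+z_i$ with $\E z_i^2\le2\tau^2$, by~\eqref{eq:lin}. Let $A$ have these rows $A_i$, and let $T$ be its pseudoinverse restricted to singular values above $\delta/2$. Then $TA$ is the orthogonal projection onto the range of $T$. The expression in~\eqref{eq:var} thus equals $\E\|TA\zeta\|^2-\E\|Tz\|^2$. Using~\eqref{eq:count} and~\eqref{eq:lin}, we obtain
\[
r_K(s)\ge k-\E\,\nu(\delta;\Pi_K^\perp DX|_E)-12\tau^2k/\delta^2 .
\]
We apply this with $\delta=\delta_K$ and with $\delta=\delta_0$. Removing $K$ coordinates changes $\nu$ by at most $K$, so
\[
r_K(s)\ge(1-2\eps)k_\tau(s)\ \text{ if }s\le\tau\le\tau_K,\qquad
r_K(s)\ge(1-2\eps)k_\tau(s)-K\ \text{ if }s\le\tau\le\tau_0 .
\]
Use the second bound when $k_\tau(s)>K/\eps$. Otherwise use the first with $\tau'=\min(\tau,\tau_K)$, or $r_K(s)\ge0$ if $s>\tau'$. With the gains in decreasing order, this gives
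\[
r_K(s)\ge(1-3\eps)k_\tau(s)-\sum_{i\le K/\eps}\big(\mathbf 1\{s\tau\lambda_i\ge1\}-\mathbf 1\{s\tau'\lambda_i\ge1,\ s\le\tau'\}\big).
\]
Each summand has integral at most $2\log(\tau/\tau')$ against $ds/s$ on $(0,\tau)$.
\end{proof}

\subsection{The comparison theorem}

\begin{theorem}\label{thm:compare}
Assume (H1)--(H3), and let $\eps>0$. For every sufficiently large $K$ there is $C<\infty$ such that every design satisfies
\begin{equation}\label{eq:main}
|\Psi-\loc|\le\eps\Psi+C\qquad\text{and}\qquad(1-\eps)\Psi-C\le\Psi^{(K)}\le\Psi .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:coarse}, it suffices to bound the errors by $O(\eps G)+C$, with an absolute implied constant. Let $\eps<1/4$.

\emph{Separating the gains.} For $R\ge1$, set $\tau(R)=\min(\tau_0,\sqrt\eps/R)$. Define $R_0=1$ and $R_{j+1}=\tau(R_j)^{-3/\eps}$. Take $K$ so large that
\[
R_j^2\sqrt{\eta_K}\,\log(1/\tau(R_j))\le\eps\qquad\text{for all }j\le1/\eps .
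\]
For any design there is $j\le1/\eps$ such that the gains in $(R_j,R_{j+1}]$ contribute at most $\eps G$ to $G$. Fix this $j$, and put $\tau=\tau(R_j)$. Call a channel weak if $\lambda_i\le R_j$ and strong if $\lambda_i>R_{j+1}$. We use the subscripts $\mathrm w$ and $\mathrm s$ for these groups.

The total power $P=\sum_{\rm weak}\lambda_i^2$ is at most $4R_j^2G$. Our choices give
\begin{equation}\label{eq:small}
\tau^2P\le4\eps G,\qquad\sqrt{\eta_K}\,P\log(1/\tau)\le4\eps G,\qquad L_\tau\ge(1-\eps)G_{\rm s}.
\end{equation}
The last bound holds because $\log(\tau^2\lambda)\ge\frac12\log(1+\lambda^2)-3\log(1/\tau)$ for $\lambda\ge1$.

Let $A=\E[J_{\rm w}\Pi_K^\perp\mid\Pi_K\xi]$. This is the pure-BAE model of the weak channels given $\Pi_K\xi$. By (H2) and the Poincar\'e inequality,
\begin{equation}\label{eq:weak}
F_{\rm w}=\E[F_{\rm w}\mid\Pi_K\xi]+A\xi+\rho,\qquad \E\|\rho\|^2\le\E\|J_{\rm w}\Pi_K^\perp-A\|^2\le\eta_KP .
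\end{equation}
We compare all criteria with $\Xi=\E\,\ff(A)+G_{\rm s}$.

\emph{Upper bounds.} By subadditivity and Lemma~\ref{lem:coarse}, the channels that are not weak add at most $G_{\rm s}+\eps G$ to $\Psi$ and to $\loc$. By Stein's identity, $\rho$ and $A\xi$ are uncorrelated given $\Pi_K\xi$. The covariance bound then yields
\[
\MI(\xi;Y_{\rm w}\mid\Pi_K\xi)\le\E\,\ff(A)+\eta_KP/2 .
\]
By independence, $\MI(\Pi_K\xi;Y_{\rm w})\le\MI(\Pi_K\xi;Y_{\rm w}\mid\Pi_K^\perp\xi)$. To bound the latter, reveal a Gaussian observation of $\Pi_K\xi$ that leaves variance $\tau^2$ in each coordinate. It carries information $K\log(1/\tau)$. By the Poincar\'e inequality, the expected total variance that remains in $F_{\rm w}$ is at most $\tau^2P$. Hence
\[
\MI(\Pi_K\xi;Y_{\rm w})\le K\log(1/\tau)+\tau^2P/2 .
\]
The same bound holds for $\E\,\ff(J_{\rm w}\Pi_K)$, since $\frac12\log(1+\sigma^2)\le\log(1/\tau)+\tau^2\sigma^2/2$. Moreover, $\ff(J_{\rm w})\le\ff(J_{\rm w}\Pi_K)+\ff(J_{\rm w}\Pi_K^\perp)$, and~\eqref{eq:f} and~\eqref{eq:weak} give
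\begin{equation}\label{eq:close}
|\E\,\ff(J_{\rm w}\Pi_K^\perp)-\E\,\ff(A)|\le\sqrt{\eta_K}\,P .
\end{equation}
By~\eqref{eq:small}, both $\Psi$ and $\loc$ are at most $\Xi+O(\eps G)+K\log(1/\tau)$.

\emph{Lower bounds.} At scales $s\ge\tau$ we use the weak channels. By~\eqref{eq:weak}, $Y_{\rm w}^\circ=sA\zeta+Z_{\rm w}+\rho^\circ$. Lemma~\ref{lem:pert} gives $r_K(s)\ge\E\,\ft(sA)-5\sqrt{\eta_K}P$. Together with~\eqref{eq:f} and~\eqref{eq:close}, this shows that
\begin{align*}
\int_\tau^1r_K(s)\frac{ds}s&\ge\E\,\ff(A)-\tau^2P/2-5\sqrt{\eta_K}\,P\log(1/\tau),\\
\int_\tau^1\E\,\ft(sJ)\frac{ds}s&\ge\E\,\ff(J_{\rm w})-\E\,\ff(\tau J_{\rm w})\ge\E\,\ff(A)-\sqrt{\eta_K}\,P-\tau^2P/2 .
\end{align*}
At scales $s\le\tau$ we use Lemma~\ref{lem:strong}. By~\eqref{eq:small}, both $\Psi^{(K)}$ and $\loc$ are at least $\Xi-O(\eps G)-C(\eps,K,\tau)$.

Only finitely many values of $\tau$ occur, so the constants are independent of the design. Proposition~\ref{prop:lower} completes the proof.
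\end{proof}

\section{Porous Medium Flow}\label{sec:pde}

We now verify (H1)--(H3) for the problem of Section~\ref{sec:model}. Pathwise regularity theory is not enough. It gives the head fewer than two derivatives, whereas the normal form~\eqref{eq:normal} controls the sensors only in $H^{-3}$. We obtain the missing derivatives in the mean-square sense, by transporting the spatial variable and the white noise together. This is a stochastic version of the classical method of translations.

Throughout, $\theta=1/8$ and $a=e^m$. Let $H^1_D$ consist of the $H^1$ functions that vanish on $\{x_1=0\}$ and $\{x_1=1\}$. For a vector field $\mathbf g$, put $\TT\mathbf g=\nabla w$, where $w\in H_D^1$ solves $\int a\nabla w\cdot\nabla v=\int\mathbf g\cdot\nabla v$ for all $v\in H^1_D$. The derivatives of $\nabla p$ and $\TT$ with respect to the coefficient, in a scalar or matrix direction $b$, are
\begin{equation}\label{eq:resolvent}
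-\TT b\nabla p\qquad\text{and}\qquad-\TT b\,\TT .
\end{equation}
Bounds on $\TT$ and on the Gaussian fields are given in Lemmas~\ref{lem:field} and~\ref{lem:schauder}.

\subsection{Regularity in mean square}
For later use, we allow $m=m_0+Q\xi$ in this subsection. Here $Q=(\A+\kappa)^{-1}$ with $\kappa\ge0$, and $m_0$ is a smooth complex function with $|\operatorname{Im}m_0|\le1$. Constants may depend on a bound for $\|m_0\|_{C^3}$, but not on $\kappa$.

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline\Omega_0$. Let $W$ be a smooth, divergence-free vector field with compact support in $\Omega$, viewed as the skew-symmetric operator $W\cdot\nabla$. By interpolation, $W$ maps $\operatorname{dom}\Lambda^{1+\alpha}$ boundedly to $\operatorname{dom}\Lambda^\alpha$ for $0\le\alpha\le1$.

The flow $\Phi_t$ of $W$ defines orthogonal operators $U_th=h\circ\Phi_t$, which preserve the law of $\xi$. Regard $p$ as a function of $\xi$, and set $p_t(\xi)=U_t\,p(U_{-t}\xi)$. By a change of variables, $p_t$ solves~\eqref{eq:pde} with the matrix coefficient
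\[
e^{m_t}(\nabla\Phi_t)^{-1}(\nabla\Phi_t)^{-\top},\qquad m_t=U_tm_0+Q_t\xi,\qquad Q_t=(U_t\A U_{-t}+\kappa)^{-1}.
\]
For smooth $\psi$ supported in $\operatorname{supp}\chi$, let $f_t=\ip\psi{p_t}$ and $f=f_0$. Dots denote $t$-derivatives at $0$.

\begin{lemma}\label{lem:deriv}
For $g\in\{f,\dot f,\ddot f\}$, $\ell\ge2$ and $r<\infty$,
\[
\|g\|_r+\|\Lambda^2Dg\|_r+\|\Lambda_1^2\Lambda_2^\theta D^\ell g\|_r\le C_{\ell,r}\|\psi\|_{H^{-1}} .
\]
Here a subscript indicates the tensor factor on which an operator acts.
\end{lemma}
\begin{proof}
The operator $U_t\A U_{-t}$ has order two, has coefficients smooth in $t$, and equals $\A$ near $\partial\Omega$. Let $Q'$ denote any of $Q,\dot Q,\ddot Q$. By the resolvent identity, $\Lambda^2Q'$ is bounded uniformly in $\kappa$. Since $Q'$ is self-adjoint, so is $Q'\Lambda^2$, and by interpolation so is $\Lambda^{2-\theta}Q'\Lambda^\theta$.

By Lemma~\ref{lem:field}, the quantity $M=\|m\|_{C^\theta}+\|\dot m\|_{C^\theta}+\|\ddot m\|_{C^\theta}$ has Gaussian tails. Applied to higher $t$-derivatives, the same lemma gives a version of $m_t$ that is $C^2$ in $t$, with Gaussian tails. The energy estimate then shows that $f_t$ is twice differentiable in mean square.

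Write $\ip\psi v=\int\mathbf g_\psi\cdot\nabla v$ for $v\in H^1_D$, with $\|\mathbf g_\psi\|_{L^2}\le C\|\psi\|_{H^{-1}}$. By~\eqref{eq:resolvent}, for $\ell\ge1$ the derivative $D^\ell g[h_1,\dots,h_\ell]$ is a finite sum of terms
\[
\pm\int\mathbf g_\psi\cdot\TT b_1\TT b_2\cdots\TT b_n\nabla p .
\]
Each $b_i$ is a product of factors taken from $a$, $\dot m$, $\ddot m$, the functions $Q'h_j$, and smooth matrices that are scalar near $\partial\Omega$. Each $h_j$ occurs exactly once in a term. Apply Lemma~\ref{lem:schauder} in $C^\theta$ to the right of the factor containing $h_1$, and in $L^2$ to its left. This gives
\[
|D^\ell g[h_1,\dots,h_\ell]|\le Ce^{CM}\|\psi\|_{H^{-1}}\|\Lambda^{-2}h_1\|\prod_{j\ge2}\max_{Q'}\|Q'h_j\|_{C^\theta}.
\]
Likewise $|g|\le Ce^{CM}\|\psi\|_{H^{-1}}$. This proves the first two bounds.

The squared Hilbert--Schmidt norm of a multilinear map is its mean square at independent white noises $\xi^{(j)}$. We therefore insert $h_2=\Lambda^\theta\Pi_N\xi^{(2)}$ and $h_j=\Pi_N\xi^{(j)}$ for $j\ge3$. Lemma~\ref{lem:field} bounds the result uniformly in $N$, and we let $N\to\infty$.
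\end{proof}

Choose vector fields $W_1,\dots,W_q$ as above, with $W_i=\partial_i$ near $\operatorname{supp}\chi$. For example, take $W_i=\partial_j(\tilde\chi x_j)\partial_i-\partial_i(\tilde\chi x_j)\partial_j$, with one index $j\ne i$ and a larger cutoff $\tilde\chi$. For $\varphi\in C_c^\infty(\Omega_0)$, put
\begin{equation}\label{eq:u}
u=(1-\Delta)^{-2}\varphi\ \text{ on }\mathbb T,\qquad\psi=\chi(1-\Delta)u .
\end{equation}

\begin{lemma}[Gain of two derivatives]\label{lem:gain}
For $\ell\ge0$ and $r<\infty$, we have $\|D^\ell\ip\varphi p\|_r\le C_{\ell,r}|\varphi|$. Moreover,
\begin{equation}\label{eq:lead}
\Big\|\Lambda^\theta\Big(D\ip\varphi p+\sum_{i=1}^qW_i^2D\ip\psi p\Big)\Big\|_2\le C|\varphi| .
\end{equation}
\end{lemma}
\begin{proof}
Fix $W$. For $\alpha\in\{0,1,2\}$, let $\mathfrak S_\alpha$ be the space of scalar or Hilbert-valued functionals $g$ for which all the norms $\|g\|_r$ and $\|\Lambda_1^\alpha D^\ell g\|_r$, with $\ell\ge1$ and $r<\infty$, are finite. Define $\LL g=-D^*(WDg)$. By~\eqref{eq:meyer},
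\begin{equation}\label{eq:comm}
D\LL g=\LL Dg-WDg .
\end{equation}
Iterate this identity, and use Meyer's inequality and $2\mu_i\mu_j\le\mu_i^2+\mu_j^2$. It follows that $\LL$ maps $\mathfrak S_\alpha$ continuously to $\mathfrak S_{\alpha-1}$ for $\alpha=1,2$. Since $W$ is skew-symmetric, so is $\LL$.

Let $g$ be a polynomial in finitely many variables $\ip\xi h$ with $h\in C_c^\infty(\Omega)$. Then $\frac d{dt}g(U_t\xi)=(\LL g)(U_t\xi)$, because $\tr(WD^2g)=0$. Invariance of the law of $\xi$ gives
\[
\E\big[g(\xi)\ip{U_{-t}\psi}p\big]=\E\big[g(U_{-t}\xi)f_t\big].
\]
Differentiate twice at $t=0$, and move $\LL$ off $g$. Such polynomials are dense in $L^2$, so
\begin{equation}\label{eq:key}
\ip{W^2\psi}p=\LL^2f+2\LL\dot f+\ddot f .
\end{equation}
By Lemma~\ref{lem:deriv}, every $\mathfrak S_0$ norm of the right side is at most $C\|\psi\|_{H^{-1}}$.

By~\eqref{eq:comm}, the derivative of~\eqref{eq:key} is
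\[
W^2Df+\big(\LL^2Df-2\LL WDf+2\LL D\dot f-2WD\dot f+D\ddot f\big).
\]
For $g\in\{f,\dot f,\ddot f\}$, Lemma~\ref{lem:deriv} bounds $\Lambda^\theta Dg$ in $\mathfrak S_2$. It also bounds $\Lambda^\theta WDg$ in $\mathfrak S_1$, since $\mu_i^{1+\theta}\mu_j\le\mu_i^2\mu_j^\theta+\mu_i^\theta\mu_j^2$. Thus $\Lambda^\theta$ applied to the terms in parentheses has $L^2$ norm at most $C\|\psi\|_{H^{-1}}$.

Finally, $\varphi=-\sum_iW_i^2\psi+\psi_0$, where $\psi_0=\psi+[\Delta,\chi](1-\Delta)u$. The commutator is supported away from $\overline\Omega_0$, where $\varphi\mapsto u$ is smoothing. Hence $\|\psi\|_{H^{-1}}+\|\psi_0\|_{H^{-1}}\le C|\varphi|$. Sum the preceding bounds over $i$, and apply Lemma~\ref{lem:deriv} to $\psi_0$.
\end{proof}

\subsection{The principal part of the Jacobian}
We return to $m=\A^{-1}\xi$. With $u$ as in~\eqref{eq:u}, define a random bounded operator $\B:\HH\to H$ by
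\[
\B\varphi=-\gamma^{-1}\chi\,\nabla p\cdot\nabla u .
\]

\begin{lemma}\label{lem:principal}
As $K\to\infty$, we have $\sup_{|\varphi|=1}\|\Pi_K^\perp(DX_\varphi-\B\varphi)\|_2\to0$.
\end{lemma}
\begin{proof}
Let $w\in H_D^1$ solve $\int a\nabla w\cdot\nabla v=\ip\psi v$ for all $v\in H^1_D$, and let $w^0$ be the solution for $a=1$. The adjoint formula reads $D\ip\psi p=-\A^{-1}(a\nabla w\cdot\nabla p)$. Fix $m$, and write $\equiv$ for equality up to a compact operator into $L^2$.

For smooth $m$, comparing $w$ with $w^0/a$ gives
\[
a\nabla w-\nabla w^0=(a\TT-\Id)(w^0\nabla m).
\]
Hence $a\nabla w\equiv\nabla w^0$ by Rellich's theorem. This extends to continuous $m$, because $\psi\mapsto a\nabla w$ is continuous in operator norm under uniform convergence of $m$.

Next, $\psi+\Delta(\chi u)$ is bounded in $L^2$ by $C|\varphi|$, so $\nabla w^0\equiv\chi\nabla u$. The commutator $[\A^{-1},\chi]=\A^{-1}[\chi,\A]\A^{-1}$ is compact from $H$ to $\operatorname{dom}\A$. Therefore, as operators acting on $h\in H$,
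\[
\sum_iW_i^2\A^{-1}(\chi h)\equiv\Delta(\chi\A^{-1}h)\equiv-\gamma^{-1}\chi h .
\]
Together these relations show that $\mathcal K\varphi=-\sum_iW_i^2D\ip\psi p-\B\varphi$ defines a compact operator. Its norm is at most $C\exp(C\|m\|_{C^\theta})$. Dominated convergence gives $\E\|\Pi_K^\perp\mathcal K\|_{\rm op}^2\to0$. By~\eqref{eq:lead}, the remaining term is $O(\mu_K^{-\theta})$.
\end{proof}

\subsection{Nondegeneracy}
We treat a fixed set of sensors first, and then highly oscillatory sensors.

\begin{lemma}\label{lem:fixed}
For every $K$ and every finite-dimensional $E\subset\HH$, the map $\Pi_K^\perp DX|_E$ is almost surely injective. For every $x\in\Omega$ and unit vector $\omega$, almost surely $\omega\cdot\nabla p(x)\ne0$.
\end{lemma}
\begin{proof}
Write $p'(m)[h]$ for the derivative in $m$.

\emph{The homogeneous medium.} Let $\varphi\in H^{-3}$ have compact support in $\Omega$, and suppose that $\ip\varphi{p'(0)[e_j]}=0$ for all $j>K$. By interior regularity, $h\mapsto\ip\varphi{p'(0)[h]}$ is continuous on $\operatorname{dom}\A$. It therefore equals $\int gh$ for some $g\in\Pi_KH$. For $v\in C_c^\infty(\Omega)$, we have $p'(0)[\Delta v]=\partial_1v$. Hence $-\partial_1\varphi=\Delta g$. The right side is analytic and the left side vanishes near $\partial\Omega$. Thus $\partial_1\varphi=0$, and $\varphi=0$ by compact support.

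Consequently, for a basis $\varphi_1,\dots,\varphi_k$ of $E$, there are $j_1,\dots,j_k>K$ such that
\[
\mathcal D(m)=\det\big(\ip{\varphi_i}{p'(m)[e_{j_l}]}\big)_{i,l}
\]
is nonzero at $m=0$. For random $m$, define the entries as limits along fixed smooth approximations of the $\varphi_i$ with summable errors. These entries equal $\mu_{j_l}^2\ip{DX_{\varphi_i}}{e_{j_l}}$, so we must show that $\mathcal D\ne0$ almost surely.

Lemma~\ref{lem:gain} and Cauchy's formula in $m_0$ give
\begin{equation}\label{eq:cauchy}
\big\|\ip\varphi{p'(ze_n+(\A+\kappa)^{-1}\xi)[e_j]}\big\|_2\le C|\varphi| .
\end{equation}
For fixed $n$ and $j$, this is uniform in $\kappa\ge0$ and locally uniform in $z$ in a strip around $\R$.

\emph{Positive probability.} By Lemma~\ref{lem:field}, $(\A+\kappa)^{-1}\xi\to0$ in $C^\theta$ in probability as $\kappa\to\infty$. For smooth sensors, the entries therefore converge in probability to their values at $m=0$. By~\eqref{eq:cauchy}, this holds for all sensors in $\HH$. So $\mathcal D((\A+\kappa)^{-1}\xi)\ne0$ with positive probability when $\kappa$ is large. Since $q\le3$, we have $\sum_j(\kappa/\mu_j^2)^2<\infty$. By Kakutani's theorem, the laws of $(\A+\kappa)^{-1}\xi$ and $\A^{-1}\xi$ are equivalent. Hence $\mathcal D\ne0$ with positive prior probability.

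\emph{A zero--one law.} Fix $n$. By~\eqref{eq:cauchy}, for almost every $m$ the approximating entries at $m+ze_n$, which are holomorphic in $z$, converge locally uniformly in the strip. Thus $t\mapsto\mathcal D(m+te_n)$ is real-analytic, and its zero set is either $\R$ or a null set. Up to a null set, the event $\{\mathcal D=0\}$ therefore does not depend on $\xi_n$. This holds for every $n$, so Kolmogorov's zero--one law proves the first claim.

For the second claim, apply the first step with $\varphi=\omega\cdot\nabla\delta_x$. It shows that the continuous function $m\mapsto\omega\cdot\nabla p(x)$ is nonzero at some multiple of some $e_j$. Such a point lies in the support of the prior. The same zero--one argument applies.
\end{proof}

The next proof uses the symbol theorem~\cite{Seeley,AS}. The norm closure $\mathfrak A$ of the classical pseudodifferential operators of order zero on $L^2(\mathbb T)$ is a $C^*$-algebra that contains the compact operators and multiplication by continuous functions. The principal symbol identifies $\mathfrak A$ modulo the compact operators with $C(\mathbb T\times S^{q-1})$.

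\begin{lemma}\label{lem:high}
For every $\eps>0$ there is $\delta>0$ with the following property. For every $K$ there is a closed subspace $\HH_K\subset\HH$ of finite codimension such that
\[
\E\,\nu(\delta;\Pi_K^\perp DX|_E)\le\eps\dim E\qquad\text{for all finite-dimensional }E\subset\HH_K .
\]
\end{lemma}
\begin{proof}
Write $\B=\tilde\B\iota$, where $\iota=(1-\Delta)^{-3/2}:\HH\to L^2(\mathbb T)$ is an isometry. The operator $\tilde\B$ belongs to $\mathfrak A$, and its symbol has modulus $\gamma^{-1}|\chi\,\omega\cdot\nabla p|$. Choose a cutoff $\chi_0$ that equals $1$ near $\overline\Omega_0$ and is supported in $\{\chi=1\}$. Then $(1-\chi_0)\iota$ is compact.

Let $h(t)=4\delta^2/(4\delta^2+t)$. The operator $\chi_0\,\E[h(\tilde\B^*\tilde\B)]\,\chi_0$ lies in $\mathfrak A$ and has symbol
\[
\chi_0(x)^2\,\E\,h\big(\gamma^{-2}|\omega\cdot\nabla p(x)|^2\big).
\]
By Lemma~\ref{lem:fixed} and Dini's theorem, this tends to zero uniformly as $\delta\to0$. Fix $\delta$ so that it is at most $\eps/8$. On a closed subspace of finite codimension we then have
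\[
\E\ip{\iota\varphi}{h(\tilde\B^*\tilde\B)\iota\varphi}\le\eps|\varphi|^2/4 .
\]
If $|\varphi|=1$ and $\|\B\varphi\|\le2\delta$, then $\ip{\iota\varphi}{h(\tilde\B^*\tilde\B)\iota\varphi}\ge1/2$, by Jensen's inequality. Take the trace over $E$ in a basis of singular vectors of $\B|_E$. This gives $\E\,\nu(2\delta;\B|_E)\le\frac\eps2\dim E$ for every $E$ in that subspace.

Increasing $K$ only increases $\nu(\delta;\Pi_K^\perp DX|_E)$. By Lemma~\ref{lem:principal}, we may thus assume that $\|\Pi_K^\perp(DX_\varphi-\B\varphi)\|_2^2\le\eps\delta^2|\varphi|^2/4$. The operator $\E[\B^*\Pi_K\B]$ is trace class. On a smaller subspace of finite codimension, we therefore also have $\|\Pi_K\B\varphi\|_2^2\le\eps\delta^2|\varphi|^2/4$. Now apply~\eqref{eq:count}.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:darcy}
Consider the flow problem of Section~\ref{sec:model}. After the norm of $\HH$ is multiplied by a constant, (H1)--(H3) hold. Consequently, Lemma~\ref{lem:coarse} and the bounds~\eqref{eq:main} hold for every design, with constants that depend only on $\eps$, $K$, the prior and $\Omega_0$. In particular,
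\[
\lim_{R\to\infty}\ \sup\big\{|\loc/\Psi-1|:\ \text{designs with }\Psi\ge R\big\}=0 .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:gain} gives (H1). By martingale convergence, $\E[\nabla p\mid\Pi_K\xi]\to\nabla p$ in mean square in $C(\overline\Omega)$. Together with Lemma~\ref{lem:principal}, this gives (H2).

For (H3), fix $K$ and $\eps$, and apply Lemma~\ref{lem:high} with $\eps/2$. Passing from $E$ to $E\cap\HH_K$ changes $\nu$ by at most $\operatorname{codim}\HH_K$. This settles all $E$ with $\dim E\ge2\operatorname{codim}\HH_K/\eps$.

It remains to treat a fixed dimension $k$. We show that every sequence of isometries $I_n:\R^k\to\HH$ has a subsequence along which the least singular value of $\Pi_K^\perp DX\circ I_n$ is bounded away from zero in probability. This implies a bound that is uniform over all isometries.

Pass to a subsequence such that $I_n=I_\infty+N_n$, with $N_n\to0$ weakly and $N_n^*N_n\to\Gamma$. Split $y\in\R^k$ as $y_0+y_1$, with $y_0\in\ker\Gamma$ and $y_1\perp\ker\Gamma$. On $\ker\Gamma$, the maps $I_n$ converge in norm to an isometry. On its complement, $N_n$ is eventually bounded below. Fix $\eps'>0$. For large $n$, each of the following statements holds simultaneously for all $y$, with probability at least $1-\eps'$.
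\begin{enumerate}
\item[(i)] $\|\Pi_K^\perp DX_{I_ny_0}\|\ge\sigma\|y_0\|$, for some $\sigma>0$. This follows from Lemma~\ref{lem:fixed} and (H1).
\item[(ii)] $\|DX_{I_ny}\|\le M\|y\|$, for some $M<\infty$. This follows from (H1).
\item[(iii)] $\|\Pi_{K'}^\perp DX_{N_ny_1}\|\ge\delta'\|y_1\|$, for any fixed $K'$, with $\delta'>0$ independent of $K'$. This follows from Lemma~\ref{lem:high} and Markov's inequality, since the component of $N_n$ orthogonal to $\HH_{K'}$ tends to zero.
\item[(iv)] $\|\Pi_{K'}^\perp DX_{I_\infty y+N_ny_0}\|\le\frac12\delta'\rho\|y\|$, where $\rho=\min(1/2,\sigma/(4M))$. This holds once $K'\ge K$ is fixed large enough.
\end{enumerate}
Suppose that all four hold and that $\|y\|=1$. If $\|y_1\|\ge\rho$, then (iii) and (iv) give $\|\Pi_K^\perp DX_{I_ny}\|\ge\delta'\rho/2$. Otherwise (i) and (ii) give $\|\Pi_K^\perp DX_{I_ny}\|\ge\sigma/2-M\rho\ge\sigma/4$.
\end{proof}

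\begin{rmk}
The additive constant in the first bound of~\eqref{eq:main} is necessary. A point value of the head is bounded and nonconstant, so it is not affine in $\xi$, and its Poincar\'e inequality is strict. As the noise level of this sensor grows, $\loc/\Psi\to\E\|DX_\varphi\|^2/\Var X_\varphi>1$.
\end{rmk}

\section{Sensor Placement}

Let $V=\{1,\dots,d\}$ index candidate sensors $\varphi_v\in\HH$, with independent errors of variance $\sigma_v^2>0$ and with costs $c(v)$. The design problem is
\begin{equation}\label{eq:oed}
\Psi^*=\max\Big\{\Psi(S):\ S\subset V,\ \sum_{v\in S}c(v)\le B\Big\}.
\end{equation}
Optionally, we allow at most one sensor per location, which is a partition matroid constraint. We discard sensors with $c(v)>B$ or $\varphi_v=0$.

\subsection{An approximation algorithm}
A \emph{sample} is one draw from the prior, together with the $d$ noise-free readings and the $d\times d$ matrix $JJ^*$. It costs one forward solve and $O(d)$ adjoint and prior solves. We treat these solves and real arithmetic as exact.

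We use two results on monotone submodular functions given by a value oracle. In polynomial time, one can attain the ratio $1-1/e$ under a knapsack constraint~\cite{Svi}. For fixed $\eps$, one can attain the expected ratio $1-1/e-\eps$ under a knapsack and a matroid constraint~\cite{CVZ}.

When $\Psi^*$ is large, Theorem~\ref{thm:darcy} lets us maximize $\loc$. When it is not, we use the contrastive bound $\Psi_N$ of~\cite{Poole}. This is the mean EIG when the prior is replaced by the uniform distribution on a batch of $N$ independent prior draws. As an average of EIGs, it is monotone and submodular.

\begin{theorem}[Approximation ratio]\label{thm:alg}
Fix the prior, the region $\Omega_0$ and $\eps>0$. There is a randomized algorithm that, for every instance of~\eqref{eq:oed}, returns a feasible design $\widehat S$ such that
\[
\Psi(\widehat S)\ge(1-1/e-\eps)\,\Psi^*
\]
with probability at least $1-\eps$. The numbers of samples and arithmetic operations are bounded by a polynomial in $d$ that does not depend on the sensors, noise levels, costs or budget.
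\end{theorem}
\begin{proof}
It suffices to obtain loss and failure probability $O(\eps)$ for small $\eps$. Let $P(S)=\sum_{v\in S}|\varphi_v|^2/\sigma_v^2=\sum_i\lambda_i^2$.

\emph{Estimators.} The quantity $\ff(J_S)$ is unbiased for $\loc(S)$. By Hadamard's inequality in the form~\eqref{eq:normal}, it is at most $\frac12\sum_i\max(1,\|DX_i\|^2)\log(1+\lambda_i^2)$. By (H1), its $L^2$ norm is at most $2G(S)$.

To estimate $\Psi_N(S)$, draw a batch, a uniform member $F$ of its readings, and a uniform $t\in(0,1)$. Return $\frac12\tr\Cov(F\mid\sqrt tF+Z,\ t,\ \text{batch})$, which is an explicit finite sum. This is unbiased by the I-MMSE identity. By Jensen's inequality and (H1), its $L^2$ norm is at most $P(S)/2$.

\emph{Inexact oracles.} Let $g$ be monotone and submodular with $g(\emptyset)=0$. Suppose that $|\tilde g-g|\le\eta$ and $\tilde g(\emptyset)=0$. The function $|S|(2d-|S|)$ has increments at least $1$ and second differences $-2$. Hence
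\[
\tilde g(S)+2\eta|S|(2d-|S|)
\]
is monotone and submodular, and it differs from $g$ by at most $3\eta d^2$. We run~\cite{Svi} or~\cite{CVZ} on this function, using stored sample means for $\tilde g$. In the analysis, replace every inaccurate value of $\tilde g$ by that of $g$. The run changes only if an inaccurate value is queried.

Let $g^*$ be the constrained maximum of $g$, and take $\eta\le\eps g^*/d^2$. If the estimators have $L^2$ norm at most $\mathrm{poly}(d)\,\eta$, then polynomially many samples suffice, by Chebyshev's inequality and a union bound. Repeating the randomized algorithm and keeping the best output, we attain the ratio $1-1/e-O(\eps)$ with probability $1-O(\eps)$.

\emph{The algorithm.} Let $C_\eps\ge1$ be a constant for the first bound in~\eqref{eq:main}.
\begin{enumerate}
\item Estimate $b=\max_v\loc(\{v\})$ within a factor of two. Set $\eta$ to a small constant multiple of $\eps b/d^2$.
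\item Maximize $\loc$ as above to get $S_1$, and estimate $\loc(S_1)$ within a factor of two.
\item If this estimate is at least $2C_\eps/\eps$, return $S_1$. Otherwise maximize $\Psi_N$ and return the result.
\end{enumerate}
By Lemma~\ref{lem:coarse}, the estimator of $\loc$ has bounded relative variance. Also, $G(S)\le\sum_{v\in S}G(\{v\})\le db/c$. So steps 1 and 2 have polynomial cost.

If $S_1$ is returned, then $C_\eps\le\eps\loc(S_1)\le\eps\Psi^*/c$. By~\eqref{eq:main}, $|\Psi-\loc|=O(\eps\Psi^*)$ on all feasible designs, and the claim follows.

Otherwise, $\loc=O(C_\eps/\eps)$ on all feasible designs. Hence $G\le G_0$ on them, with $G_0$ independent of the instance. By Lemma~\ref{lem:batch}, a fixed $N$ gives $(1-\eps)\Psi\le\Psi_N\le\Psi$ on all feasible designs. Single sensors are feasible, so $P(S)\le C(G_0)\,db$ for every $S\subset V$. The maximum of $\Psi_N$ is at least $(1-\eps)cb$. Step 3 therefore has polynomial cost and attains the required ratio.
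\end{proof}

\begin{rmk}
The same two cases apply to a single design. Its exact EIG can thus be estimated to relative accuracy $\eps$, with probability $1-\eps$, from a number of prior draws that is independent of the number of sensors and their noise levels.
\end{rmk}

\subsection{Limits of a single global linearization}
No such guarantee holds for the pure-BAE EIG, even if it is maximized exactly. The hypothesis below holds when $\Omega_0$ is large enough, because $\int_\Omega\partial_1p=-1$.

\begin{proposition}\label{prop:fail}
Suppose that $\E\nabla p(x_0)\ne0$ for some $x_0\in\Omega_0$. For every $\eps>0$ there is an instance of~\eqref{eq:oed}, with two unit-cost sensors and $B=1$, in which the unique maximizer $S$ of $\bae$ satisfies $\Psi(S)\le\eps\Psi^*$.
\end{proposition}
\begin{proof}
Let $\varrho(\varphi)=\|\E DX_\varphi\|^2/\Var X_\varphi\in[0,1]$. By Lemma~\ref{lem:coarse}, $\Var X_\varphi\asymp|\varphi|^2$. By Lemma~\ref{lem:principal}, the operator $\E DX-\E\B$ is compact.

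Let $\vartheta$ be a cutoff near $x_0$. The normalized sensors $\varphi_n\propto\vartheta(x)\cos(n\omega\cdot x)$ tend weakly to zero. Hence $\|\E DX_{\varphi_n}\|^2$ converges to a fixed positive multiple of $\int\vartheta^2(\omega\cdot\E\nabla p)^2/\int\vartheta^2$. Take $\omega$ parallel and then orthogonal to $\E\nabla p(x_0)$, and shrink the support of $\vartheta$. This gives two sensors with values $\varrho_1>\varrho_2$.

As the noise of sensor $i$ tends to zero, $\bae(\{i\})$ increases to $-\frac12\log(1-\varrho_i)$. We can therefore fix $\sigma_1$ so that $\bae(\{1\})>\bae(\{2\})$ for every $\sigma_2$. On the other hand, $\Psi(\{2\})\to\infty$ as $\sigma_2\to0$, by Lemma~\ref{lem:coarse}.
\end{proof}

\section{Conclusions}
For head measurements in a lognormal porous medium, linearization recovers the exact EIG to leading order, uniformly over sensor types, locations and accuracies. This holds for local linearization and for BAE models integrated over scales, but not for a single global BAE model. The ratio $1-1/e$ of submodular knapsack maximization thereby carries over to this nonlinear problem with an arbitrarily small loss.

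The results have three limitations. First, the constants are obtained partly by compactness and are not explicit. They enter the algorithm as parameters, and discretization error is not analyzed. Second, the sensors must stay a fixed distance from the boundary. Third, we have not treated the solute concentration sensors of~\cite{MAKN}. Theorem~\ref{thm:compare} applies to any model that satisfies (H1)--(H3), but head and concentration are driven by the same scalar field, and (H3) may fail when both are observed in one region.

\appendix
\section{Auxiliary Results}

The first two lemmas are standard estimates, in the form needed in Section~\ref{sec:pde}. The third is used in Theorem~\ref{thm:alg}.

\begin{lemma}[Gaussian fields]\label{lem:field}
If $R$ is a bounded operator on $H$, then $\Lambda^{\theta-2}R\xi$ is a Gaussian element of $C^\theta(\overline\Omega)$. Its norm has mean at most $C\|R\|_{\rm op}$ and has Gaussian tails on that scale.
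\end{lemma}
\begin{proof}
The $e_j$ can be taken to be products of trigonometric functions, with $|e_j|\le C$ and $|\nabla e_j|\le C\mu_j$. The increment between $x$ and $y$ has variance at most
\[
\|R\|_{\rm op}^2\sum_j\mu_j^{2\theta-4}|e_j(x)-e_j(y)|^2\le C\|R\|_{\rm op}^2|x-y|^{1/2}\sum_j\mu_j^{-13/4},
\]
and the sum converges for $q\le3$. The pointwise variance is bounded in the same way. Apply Kolmogorov's continuity theorem and Fernique's theorem.
\end{proof}

\begin{lemma}[Elliptic estimates]\label{lem:schauder}
Let $\mathcal C$ be the space of $C^\theta$ vector fields on $\overline\Omega$ that are normal to the two Dirichlet faces and tangent to the others. If $m\in C^\theta$ and $|\operatorname{Im}m|\le1$, then $\nabla p\in\mathcal C$ and
\[
\|\TT\|_{L^2\to L^2}+\|\TT\|_{\mathcal C\to\mathcal C}+\|\nabla p\|_{C^\theta}\le C\exp(C\|m\|_{C^\theta}).
\]
The space $\mathcal C$ is preserved by $C^\theta$ matrices that are scalar near $\partial\Omega$.
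\end{lemma}
\begin{proof}
The last statement is immediate, and the $L^2$ bound is the Lax--Milgram estimate.

Let $\mathbf g\in\mathcal C$ and $\nabla w=\TT\mathbf g$. Reflect $w$ oddly across the Dirichlet faces and evenly across the others. Reflect $m$ evenly, and reflect $\mathbf g$ with the parities of $\nabla w$. The extensions of $m$ and $\mathbf g$ are periodic and of class $C^\theta$, and $\nabla\cdot(a\nabla w)=\nabla\cdot\mathbf g$ on $\R^q$.

Consider a ball with center $x_0$ and radius $c(1+\|m\|_{C^\theta})^{-1/\theta}$, where $c$ is small. After rescaling to the unit ball, $a/a(x_0)$ is within $1/2$ of $1$ in $C^\theta$. The interior Schauder estimate for divergence-form systems~\cite[Chapter 5]{GM} then holds with a fixed constant. It bounds the $C^\theta$ norm of the gradient on the half ball by its $L^2$ norm and the $C^\theta$ norm of the data. Undoing the scaling gives the bound on $\TT$, and the parities give $\nabla w\in\mathcal C$. Finally, $\nabla p=(\Id-\TT a)\nabla(1-x_1)$.
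\end{proof}

\begin{lemma}[Designs with bounded information]\label{lem:batch}
Assume (H1)--(H3). For every $\eps>0$ and $G_0<\infty$ there is $N$ such that $(1-\eps)\Psi\le\Psi_N\le\Psi$ for every design with $G\le G_0$.
\end{lemma}
\begin{proof}
Let $P=\sum_i\lambda_i^2$. Then $P\le e^{2G}-1\le C(G_0)\Psi$, by Lemma~\ref{lem:coarse}. By (H1), $\|F\|_4^2\le P$. If $Y$ is generated from a uniform member of the batch, the chain rule gives $\Psi-\Psi_N=\MI(\text{batch};Y)\ge0$.

Let $F'=F\,\mathbf 1\{\|F\|^2\le MP\}$, so that $\|F-F'\|_2^2\le P/M$. Along $F_t=F'+t(F-F')$, the derivative of the mutual information is~\cite{PV}
\[
\E\ip{F_t-\E[F_t\mid F_t+Z]}{F-F'},
\]
which has modulus at most $\|F\|_2\|F-F'\|_2$. So replacing $F$ by $F'$ changes $\Psi$ by at most $P/\sqrt M$. The same holds for $\Psi_N$, by conditioning on the batch and using the Cauchy--Schwarz inequality.

Now let $Y=F'+Z$, with law $\pi$, and let $F''$ be an independent copy of $F'$. Relative entropy is at most the $\chi^2$-divergence, and the latter is convex in its second argument. Hence
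\[
\MI(\text{batch};Y)\le\frac1N\,\E\,\chi^2\big(\mathcal N(F',\Id)\,\|\,\pi\big)\le\frac1N\,\E\big[e^{\|F'-F''\|^2}-1\big]\le\frac{e^{4MP}-1}N .
\]
Since $P$ is bounded, the right side is at most $C(M,G_0)P/N$. Choose $M$ large, and then $N$ large.
\end{proof}

\end{document}
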